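# Selecting Correlated Equilibria by Local Matching: A Dichotomy for 2×2 Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairs drawn from a finite population, according to a fixed matching, play a two-player game and revise their actions by myopic best reply with rare mistakes. We ask which correlated equilibria can be the unique stochastically stable outcome under some matching. We give a complete answer for 2×2 games with two strict equilibria, when mistakes are uniform or are logit in payoffs per encounter. If one equilibrium is half-dominant, nothing else can be selected, as earlier work implies. If neither is, the outcomes that can be selected are *exactly the strict correlated equilibria*. One matching then works for all specifications of mistakes whose orders of magnitude obey a given bound. It can be an unweighted graph if the equilibrium has rational probabilities.

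## 1 Introduction

A pattern of interaction can serve as a correlation device. Mailath, Samuelson and Shaked (1997) show that the equilibria of a locally matched population induce correlated equilibria of the underlying game, and that every correlated equilibrium arises in this way. Ianni (1998) adds learning. In games with identical interests, she shows that myopic best replies lead to a correlated equilibrium, and she uses payoff-dependent mistakes to select among these equilibria.

The two results leave a gap. The static construction places the desired correlation in the population by hand. The selection result then removes it: if the game has a Pareto-dominant outcome, every pair ends up playing it, whatever the matching. We therefore ask for the long-run counterpart of the static theorem. *As the matching varies, which correlated equilibria can be the only outcome that survives rare mistakes?*

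The strongest general results on networks suggest that very few can. Pęski (2010) shows that a convention satisfying a generalized form of risk dominance is stochastically stable on every network, and Newton (2021) extends this to heterogeneous behavioural rules. In 2×2 games their argument covers half-dominant equilibria. It does not cover games such as Chicken or the Battle of the Sexes, where the two roles typically lean towards different equilibria.

Particular departures from the usual selection are known. Both conventions can be stochastically stable on a star (Jackson and Watts 2002). Groups with different preferences can keep different conventions (Neary 2012). Logit mistakes need not select the maximizer of a weighted potential (Alós-Ferrer and Netzer 2010). To our knowledge, the set of outcomes that a matching can select has not been determined for any game outside the half-dominant case with more than one equilibrium.

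We make three contributions. First, for any finite two-player game, we give a system of strict inequalities, called a *ratchet*, that suffices for a distribution to be selected. Second, in a 2×2 game with two strict equilibria, neither of them half-dominant, we show that every strict correlated equilibrium has a ratchet. Thus, once half-dominance fails, stochastic stability over all matchings imposes no restriction beyond strict correlated equilibrium. Third, the conclusion is robust to the form of mistakes. Bergin and Lipman (1996) obtain arbitrary selections by choosing the mistake rates, and Kim and Wong (2010) by adding dominated strategies. We fix the game, allow all rates within given bounds, and choose only who meets whom.

Section 2 sets out the model. Section 3 constructs ratchets, using a sequential conversion of players in the spirit of Morris (2000) and Morris, Oyama and Takahashi (2024). Section 4 shows that ratchets are selected. Its proof applies the radius–coradius comparison of Ellison (2000) level by level, together with the principle that small sets cannot infect an expander (Coja-Oghlan, Feige, Krivelevich and Reichman 2015). Section 5 states the dichotomy and relates it to Ianni's selection theorem. Proofs are collected in the Appendix.

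## 2 The Model

### 2.1 The game

Let $G$ be a finite two-player game. Role $i$ earns $\Pi_i(b,b')$ from playing $b$ against $b'$. Let $\Delta$ be the largest difference between two payoffs of the same role.

**Definition 1 (Matching)** *A matching is a probability distribution $\mu$ on $\Omega_1\times\Omega_2$, where $\Omega_i$ is a finite set of players in role $i$, under which every player is drawn with positive probability. It is* uniform local *if it is uniform on the edges of a simple bipartite graph, and* connected *if its support is a connected graph.*

We write $\mu(\omega,\omega')$ symmetrically and set it to zero within a role. The *activity* of $\omega$ is $\mu(\omega)=\sum_{\omega'}\mu(\omega,\omega')$. Both notations extend additively to sets of players.

A *profile* $a$ assigns a pure action to each player. The payoff per encounter that action $b$ gives to $\omega\in\Omega_i$ is
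$$U_\omega(b,a)=\sum_{\omega'}\frac{\mu(\omega,\omega')}{\mu(\omega)}\,\Pi_i(b,a_{\omega'}).$$

### 2.2 Equilibria

Let $\mu_a$ be the distribution of the actions of a pair drawn from $\mu$. A correlated equilibrium of $G$ is *strict* if every action recommended with positive probability is the unique best reply to the resulting conditional belief. If every player's action in $a$ is her unique best reply, then adding up the players' inequalities shows that $\mu_a$ is a strict correlated equilibrium.

A *2×2 coordination game* is a 2×2 game with two strict Nash equilibria, which we label $(A,A)$ and $(B,B)$. Role $i$ strictly prefers $A$ exactly when the probability of facing $A$ exceeds a threshold $p_i\in(0,1)$.

**Definition 2 (Contested game)** *The equilibrium $(A,A)$ is* half-dominant *if $p_1,p_2\le 1/2$, and $(B,B)$ is half-dominant if $p_1,p_2\ge1/2$. If neither is, the game is* contested.

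In a contested game we choose the labels so that $p=p_1$ and $q=1-p_2$ are both below $1/2$. Role 1 then leans towards $A$ and role 2 towards $B$.

### 2.3 Learning Processes

At each date one player $\omega$ is drawn uniformly at random and adopts action $b$ with probability $f^\varepsilon_\omega(b\mid a)$. We call this family of probabilities a *rule*. The loss from $b$ is $\ell_\omega(b,a)=\max_{b'}U_\omega(b',a)-U_\omega(b,a)$.

**Definition 3 (Regular rule)** *For $K\ge1$, a rule is $K$-regular if there is a constant $C$ such that, for all $\omega,a,b$ and all small $\varepsilon>0$,*
$$C^{-1}\varepsilon^{K}\le f^\varepsilon_\omega(b\mid a)\le C\,\varepsilon^{\ell_\omega(b,a)/K}.$$

Within these bounds, mistakes may depend in any way on the player, the action and the profile. The following two rules are $K$-regular under every matching once $K\ge\max\{1,\Delta\}$.

*Uniform mistakes.* With probability $1-\varepsilon$ the player draws uniformly from her best replies, and otherwise from all her actions.

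*Logit.* She chooses $b$ with probability proportional to $\exp[\sigma U_\omega(b,a)]$, where $\varepsilon=e^{-\sigma}$.

A regular rule defines an irreducible aperiodic Markov chain, with stationary distribution $\pi^\varepsilon$. It *selects* $a$ if $\pi^\varepsilon(a)\to1$ as $\varepsilon\to0$.

**Definition 4 (Selectable outcome)** *A distribution $\psi$ on action pairs is* selectable *under uniform mistakes, or under logit, if for some matching that rule selects a profile $a$ with $\mu_a=\psi$. It is* robustly selectable *if for every $K$ there are a matching and a profile $a$, with $\mu_a=\psi$, such that every $K$-regular rule selects $a$.*

## 3 Ratchets and Correlated Equilibria

We arrange players in levels. Lower levels will contain fewer and more active players, so comparatively few mistakes can change what a lower level does. We want such mistakes to be able to push a higher level into its intended behaviour, and unable to push it out.

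Take a finite set $T$ of *types*, with a linear order $\prec$. Type $t$ has a role, a level $k_t\in\{0,1,2,\dots\}$, a *target* action $a_t$, and a *trigger* $z_t$, which is an action of the other role. Types in opposite roles are linked by weights $w_{tt'}=w_{t't}\ge0$, with $w_t=\sum_{t'}w_{tt'}>0$. Type $t$ faces the action of $t'$ with probability $w_{tt'}/w_t$.

**Definition 5 (Ratchet)** *These data form a* ratchet *if, for every $t$, the target $a_t$ is the unique best reply whenever the types in the other role behave in either of the following ways.*

*(H) Holding: those of level at least $k_t$ play their targets. The rest play anything.*

*(T) Triggering: those of lower level play $z_t$. Those of higher level, and those of level $k_t$ that precede $t$, play their targets. The rest play anything.*

*The* outcome *of the ratchet is the distribution of the pair of targets when a link is drawn with probability proportional to its weight.*

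By linearity, "anything" includes mixed actions.

**Example 1** Let $(b_1,b_2)$ be a strict Nash equilibrium of any finite two-player game. Suppose $b_1$ is the unique best reply to every belief that gives $b_2$ probability at least $1/2$. Take a type $x$ in role 1 and types $y,h$ in role 2, with $w_{xy}=w_{xh}=1$. Put $x\prec y$ at level 1 and the hub $h$ at level 0. All targets and triggers are the equilibrium actions.

Type $x$ faces $b_2$ with probability at least $1/2$, supplied by $y$ in (H) and by $h$ in (T). Types $y$ and $h$ face $b_1$ in both cases. This is therefore a ratchet with outcome $(b_1,b_2)$.

A correlated equilibrium is harder to hold in place, because its players may be almost indifferent. Such a player can have hardly any hubs among the neighbours who agree with her. With two actions, however, she can use neighbours who *disagree* with her as hubs, since their mistakes can only reinforce her action. Each miscoordinated link can serve in this way for only one of its two ends. The next result shows that in a contested game there are always enough such links.

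**Proposition 1** *In a contested 2×2 coordination game, every strict correlated equilibrium $\psi$ is the outcome of a ratchet. The weights can be taken rational if $\psi$ is rational. The graph of links can be taken connected if $\psi(A,B)+\psi(B,A)>0$.*

Proof. In the Appendix.

## 4 Can a matching lock an equilibrium in?

To obtain a population, we replace each type by a group of players, with group sizes growing geometrically in the level. Once the higher levels are in place, putting level $k$ on target takes a number of mistakes proportional to the size of level $k-1$. Dislodging it takes a number proportional to the size of level $k$.

**Theorem 1** *In any finite two-player game, the outcome of a ratchet is robustly selectable. The matching can be taken uniform local if the weights are rational. In either case it can be taken connected if the graph of links is connected.*

Proof. In the Appendix.

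Applied to Example 1, or to the same example with roles exchanged, the theorem shows that half-dominance for one role is enough.

**Corollary 1** *Consider a strict Nash equilibrium of a finite two-player game. Suppose that, for one of the roles, the equilibrium action is the unique best reply whenever the opponent's equilibrium action has probability at least $1/2$. Then the equilibrium is robustly selectable by connected uniform local matchings.*

## 5 Which correlated equilibria can be selected?

**Theorem 2** *Let $G$ be a 2×2 coordination game.*

*(1) Suppose $(A,A)$ is half-dominant. Then no other distribution is selectable under uniform mistakes or under logit. The equilibrium $(A,A)$ is robustly selectable unless $p_1=p_2=1/2$, in which case nothing is selectable under either rule.*

*(2) Suppose $G$ is contested. Then the following are equivalent:*

- *(a) $\psi$ is a strict correlated equilibrium;*
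- *(b) $\psi$ is selectable under uniform mistakes;*
- *(c) $\psi$ is selectable under logit;*
- *(d) $\psi$ is robustly selectable.*

*When they hold, the matching can be taken uniform local if $\psi$ is rational, and connected if $\psi(A,B)+\psi(B,A)>0$.*

Proof. In the Appendix.

The exclusion in part (1) is a case of the asymmetry argument of Pęski (2010), and we prove it only for completeness. Part (2) is the main result. Mixing any correlated equilibrium with a little of each pure equilibrium makes it strict. So in a contested game the selectable outcomes are dense in the whole correlated equilibrium polytope.

**Example 2** In the Chicken game of Aumann (1974), two players who yield get 6 each and two who dare get 0. Otherwise the one who dares gets 7 and the other gets 2. Calling (Yield, Dare) the equilibrium $(A,A)$ gives $p=q=1/3$.

The distribution with probability $1/3$ on each cell other than (Dare, Dare) is a strict correlated equilibrium. It pays 5 to each role, a larger total than any Nash equilibrium. By Theorem 2, there is a connected unweighted graph on which it is the unique long-run outcome, under both uniform and logit mistakes. All players have the same payoffs and follow the same rule.

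**Example 3** Consider the game with common payoff matrix $\Pi$, and the distribution $\psi$, given by
$$\Pi=\begin{bmatrix}3&2\\0&4\end{bmatrix},\qquad \psi=\frac19\begin{bmatrix}3&4\\0&2\end{bmatrix}.$$
Here $p=2/5$ and $q=1/5$, so the Pareto-dominated equilibrium $(A,A)$ is robustly selectable. So is the strict correlated equilibrium $\psi$, whose payoff of $25/9$ is below that of both pure equilibria.

In Example 3, Theorem 2 of Ianni (1998) selects $(B,B)$ under every matching. Her proof applies logit to the payoff *per period*, $\mu(\omega)U_\omega$, so that more active players make fewer mistakes. For a given matching this rule is also regular, but only for a $K$ that depends on the matching. Our matching is chosen after $K$, so the two results are consistent.

The two logit rules coincide, up to a rescaling of $\sigma$, when all players are equally active. Her selection also survives some inequality in activity, uniformly in the size of the population.

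**Proposition 2** *Let $G$ be a 2×2 coordination game with identical interests in which $(B,B)$ pays more than $(A,A)$. There is an $R>1$, depending only on $G$, such that logit selects the all-$B$ profile under every matching with $\max_\omega\mu(\omega)\le R\min_\omega\mu(\omega)$.*

Proof. In the Appendix.

## 6 Conclusions

In contested 2×2 games, the static equivalence between local interaction and correlated equilibrium survives rare mistakes. An observer who does not know the matching can predict a strict correlated equilibrium as the selected outcome, and nothing more. This is so even when interests are identical.

Our populations are large, their activities are very unequal, and we make no claim that the long run arrives quickly. It would be useful to know how the selectable set grows with the ratio of activities, between the range of Proposition 2 and the unrestricted case. With more than two actions, ratchets remain sufficient but we have no characterization, since a disagreeing neighbour can then make a harmful mistake. Games with more than two roles are also left open.

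## Appendix

### Proof of Proposition 1

Write $\alpha=\psi(A,A)$, $\beta=\psi(B,B)$, $\gamma=\psi(A,B)$ and $\delta=\psi(B,A)$. If $\alpha=0$, the incentive constraints force $\gamma=\delta=0$, and Example 1 applies with roles exchanged. If $\beta=0$, it applies directly.

Otherwise put $P=p/(1-p)<1$ and $Q=q/(1-q)<1$. Strictness means
$$\alpha>P\gamma,\qquad Q\alpha>\delta,\qquad \beta>Q\gamma,\qquad P\beta>\delta .$$
Subtract a rational $\kappa>0$ from both $\alpha$ and $\beta$, small enough to preserve these inequalities. From now on $\alpha$ and $\beta$ denote the reduced numbers. The mass set aside is restored in Step 3.

*Step 1: splitting the weights.* A *class* $c$ is a role together with an action. Let $c^*$ be the class with the other role and the same action, and $\bar c$ the class with the other role and the other action. The table gives each class's weight $g_c$ on agreement and its weight $m_c$ on disagreement. It also gives the share $r_c$ of agreeing opponents above which its action is the unique best reply.

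| $c$ | $1A$ | $2A$ | $2B$ | $1B$ |
|---|---|---|---|---|
| $g_c$ | $\alpha$ | $\alpha$ | $\beta$ | $\beta$ |
| $m_c$ | $\gamma$ | $\delta$ | $\gamma$ | $\delta$ |
| $r_c$ | $p$ | $1-q$ | $q$ | $1-p$ |

The slack $s_c=g_c-r_c(g_c+m_c)$ is positive. We claim that there are $u_c,v_c>0$ and $e_c\ge0$ with
$$u_c+v_c+u_{c^*}+v_{c^*}=g_c,\qquad e_c+e_{\bar c}=m_c,\qquad u_c<s_c,\qquad v_c<s_c+e_c. \tag{1}$$

Set $e_{2A}=e_{1B}=\delta/2$. Because
$$P(1-Q/2)+Q(1-P/2)=1-(1-P)(1-Q)<1,$$
we can split $\gamma=e_{1A}+e_{2B}$, in rational proportions, so that $e_{1A}\ge P(1-Q/2)\gamma$ and $e_{2B}\ge Q(1-P/2)\gamma$.

The definition of the slacks gives $\alpha=P\gamma+s_{1A}/(1-p)$ and $Q\alpha=\delta+s_{2A}/(1-q)$. Using $p,q<1/2$, we obtain
$$\alpha=\Big(1-\frac Q2\Big)\Big(P\gamma+\frac{s_{1A}}{1-p}\Big)+\frac12\Big(\delta+\frac{s_{2A}}{1-q}\Big)<e_{1A}+e_{2A}+2s_{1A}+2s_{2A}.$$
The right side is the sum of the four upper bounds that (1) places on $u_{1A},v_{1A},u_{2A},v_{2A}$. Scaling those bounds down to total $\alpha$ gives the required numbers. The argument for $B$ is symmetric. As the inequalities in (1) are strict, the numbers can be taken rational when $\psi$ is.

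*Step 2: the grid.* For a large integer $L$, take types $(c,k,j)$ with $k,j\in\{0,\dots,L-1\}$. Such a type has the role of $c$ and level $k$. Its target and its trigger are both the action, $A$ or $B$, of $c$. Order types by $j$, breaking ties arbitrarily. With indices modulo $L$, link each $(c,k,j)$

- to $(c^*,k-1,j)$ with weight $u_c$;
- to $(c^*,k,j+1)$ with weight $v_c$;
- to $(\bar c,k-1,j)$ with weight $e_c$.

The type also receives links from $(c^*,k+1,j)$, $(c^*,k,j-1)$ and $(\bar c,k+1,j)$, with weights $u_{c^*}$, $v_{c^*}$ and $e_{\bar c}$. Its total weight is $g_c+m_c\le1$. The four action pairs carry total weights $L^2\alpha$, $L^2\beta$, $L^2\gamma$ and $L^2\delta$.

Call a type *interior* if $0<k,j<L-1$. The weight on which an interior type faces its own action is at least $g_c-u_c$ in (H), and at least $g_c-v_c+e_c$ in (T). By (1), both exceed $g_c-s_c=r_c(g_c+m_c)$. So interior types satisfy Definition 5.

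*Step 3: the boundary.* For each action there are $8(L-1)$ types that are not interior. Add a copy of Example 1 for $(A,A)$, and a copy with roles exchanged for $(B,B)$. Both exist because $p,q<1/2$. In each copy put $h$ at level $L$ and $x\prec y$ at level $L+1$, and give both links weight $W$.

Fix an integer $J$ with $J/(J+1)>\max_c r_c$. Link each non-interior type, with weight $J$, to the copy for its own action, using whichever of $x,y$ has the opposite role. This neighbour has a higher level, so the link alone guarantees both (H) and (T).

Define $W$ by
$$2W+8(L-1)J=\kappa L^2 .$$
As $L$ grows, the new links become a vanishing share of the weights of $x$ and $y$. The strict inequalities of Example 1 therefore persist for large $L$, and we have a ratchet. This step adds weight $\kappa L^2$ to each of $(A,A)$ and $(B,B)$, so the outcome is exactly $\psi$.

Every grid type is joined by $v$-links to a non-interior type, and hence to the copy for its action. The two halves are linked if $\gamma+\delta>0$. ∎

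### Proof of Theorem 1

Normalize the total weight of the links to 1, so that $w_t\le1$. By (H), finiteness and continuity, there is a $\theta\in(0,1)$ with the following property. If at most a share $\theta$ of the encounters of type $t$ are with off-target opponents of level at least $k_t$, then $a_t$ beats every other action by at least $\theta$.

Put $\nu=\frac\theta4\min_tw_t$. Given $K$, fix an integer
$$\Lambda>\frac{4K^2|T|^2}{\theta\nu}. \tag{2}$$

*Step 1: the matching.* Type $t$ receives $N_t=N\Lambda^{k_t}$ players, where $N\ge2/\nu$. We need two properties.

(i) Each player of type $t$ has total weight $w_{tt'}/N_t$ with the players of type $t'$.

(ii) If sets $V,V'$ make up fractions $x,x'$ of types $t,t'$, then
$$\mu(V,V')\le w_{tt'}\Big(xx'+\frac\theta4\sqrt{xx'}\Big).$$

Setting $\mu(\omega,\omega')=w_{tt'}/(N_tN_{t'})$ gives both.

For rational weights we can use a graph instead. Let $m\ge2$ be a common denominator of the numbers $\rho_{tt'}=w_{tt'}\Lambda^{-k_t-k_{t'}}\le1$. Take $N=m^{d+1}$, with $d$ so large that $N\ge2/\nu$ and $m2^{-d/2}\le\theta/4$. Distribute labels $(v,\xi)\in\mathbb Z_m^d\times\mathbb Z_m$ evenly within each type. For each link of positive weight, write $\rho=\rho_{tt'}$ and choose $I\subseteq\mathbb Z_m$ of size $\rho m$. Join players of types $t$ and $t'$ when
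$$v\cdot v'+\xi+\xi'\in I.$$
Each player is joined to a fraction $\rho$ of the other type. So the link produces $w_{tt'}N^2$ edges, and the uniform distribution on all $N^2$ edges satisfies (i).

To check (ii), let $\chi(y)=\exp(2\pi\sqrt{-1}\,y/m)$ and expand
$$\rho^{-1}\mathbf 1_I(y)=1+\sum_{j=1}^{m-1}c_j\chi(jy),\qquad |c_j|\le1 .$$
Draw one player uniformly from each of the two types. For $1\le j<m$, Cauchy–Schwarz and averaging over $v'$ give
$$\big|E[\mathbf 1_V\mathbf 1_{V'}\,\chi(j(v\cdot v'+\xi+\xi'))]\big|^2\le x'\Pr[\omega_1\in V,\ j(v_1-v_2)=0]\le xx'2^{-d},$$
where $\omega_1,\omega_2$ are independent players of type $t$, with vector labels $v_1,v_2$. Since $\mu(V,V')=w_{tt'}E[\mathbf 1_V\mathbf 1_{V'}\rho^{-1}\mathbf 1_I]$, property (ii) follows.

In both constructions the graph between two linked types is connected. Otherwise, by (i), some component would have $0<x=x'\le1/2$ and weight $w_{tt'}x$, contrary to (ii). This proves the claim about connectedness. Also by (i), the profile in which everyone is on target induces the outcome of the ratchet.

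*Step 2: small sets.* Let $V$ be any set of players with $\mu(V)\le\nu$. It contains a fraction $x_t\le\theta/4$ of each type. By (ii), summing over ordered pairs of types,
$$\sum_{\omega\in V}\mu(\omega,V)\le\sum_{t,t'}w_{tt'}\,\frac\theta2\cdot\frac{x_t+x_{t'}}2=\frac\theta2\,\mu(V). \tag{3}$$

*Step 3: leaving the target is hard.* Fix a $K$-regular rule. Constants below do not depend on $\varepsilon$.

Fix a level $k$ and call the players of level at least $k$ *senior*. Each has activity at most $1/(N\Lambda^k)\le\nu/2$. Let $V(a)$ be the set of seniors who are off target at $a$, and put
$$E_k=\{a:V(a)=\emptyset\},\qquad D=\{a:\mu(V(a))\le\nu/2\}.$$
A senior $\omega$ is *sheltered* at $a$ if $\mu(\omega,V(a))\le\theta\mu(\omega)$. By (i) and the choice of $\theta$, her target then beats her other actions by at least $\theta$. A *slip* is a revision in which a sheltered senior leaves her target. At any date its probability is $O(\varepsilon^{\theta/K})$.

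If $a\in D\setminus E_k$, then (3) shows that some member of $V(a)$ is sheltered. She returns to her target with probability bounded away from zero. Repeating this gives:

(A) From any profile in $D$, with probability bounded away from zero, $V(a)$ shrinks at each step until $E_k$ is reached.

Now consider a path from $E_k$ to the complement of $D$. Let $V$ be the set of seniors who have been off target so far, at the first date when this set has $\mu(V)>\nu/2$. Then $\mu(V)\le\nu$. Let $M\subseteq V$ contain those whose first departure was a slip. Every other member of $V$ has $\mu(\omega,V)>\theta\mu(\omega)$, so (3) gives $\mu(V\setminus M)\le\mu(V)/2$. Hence $\mu(M)\ge\nu/4$, and the path contains at least $n=\nu N\Lambda^k/4$ slips.

Let $\tau$ be the first positive date at which the chain is in $E_k$ or outside $D$. By (A), the expectation of $\tau$ is bounded, from every starting point in $D$. So the probability of a slip by date $\tau$ is $O(\varepsilon^{\theta/K})$. Applying the strong Markov property at successive slips gives:

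(B) From $E_k$, the probability of leaving $D$ before returning to $E_k$ is $O(\varepsilon^{n\theta/K})$.

*Step 4: reaching the target is easier.* Start from $a\in E_{k+1}$, which is no restriction when $k$ is the top level. Treat the types $t$ of level $k$ in the order $\prec$. First let every lower-level player in the opposite role revise to $z_t$. Then let every player of type $t$ revise to $a_t$, which is her unique best reply by (T) and (i).

This path ends in $E_k$. It has at most $F=|T|^2N\Lambda^{k-1}$ revisions of the first kind, and the others have probabilities bounded away from zero. Keeping only its part after the last visit to $a$ gives:

(C) From $a\in E_{k+1}\setminus E_k$, the probability of reaching $E_k$ before returning to $a$ is at least a positive constant times $\varepsilon^{KF}$.

*Step 5: the stationary distribution.* For $a\notin E_k$, stationarity of the chain observed only on $E_k\cup\{a\}$ gives
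$$\pi^\varepsilon(a)\Pr\nolimits_a[\text{hit }E_k\text{ before returning to }a]=\sum_{a'\in E_k}\pi^\varepsilon(a')\Pr\nolimits_{a'}[\text{hit }a\text{ before returning to }E_k].$$

If $a\in D\setminus E_k$, the probability on the left is bounded below by (A). The event on the right requires a slip at the first step. So $\pi^\varepsilon(a)\to0$.

If $a\in E_{k+1}\setminus D$, then (B) and (C) give $\pi^\varepsilon(a)=O(\varepsilon^{n\theta/K-KF})$. The exponent is positive by (2).

Thus $\pi^\varepsilon(E_{k+1}\setminus E_k)\to0$ for every $k$, and so $\pi^\varepsilon(E_0)\to1$. The only member of $E_0$ is the target profile. ∎

### Proof of Theorem 2

(1) Let $d_i(x)$ be the payoff advantage of $A$ for role $i$ against a share $x$ of $A$. It is a positive multiple of $x-p_i$. As $p_i\le1/2$, we have $d_i(x)+d_i(x')\ge0$ whenever $x+x'\ge1$. Under either rule $A$ is chosen with probability $g(d_i(x))$, where $g$ is nondecreasing and $g(z)+g(-z)=1$. Hence
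$$g(d_i(x))+g(d_i(x'))\ge1\quad\text{whenever } x+x'\ge1.$$

Run two copies of the chain from the all-$A$ profile, with the same reviser at each date. If every player uses $A$ in at least one copy, the reviser's two shares add up to at least 1. Her choices can then be coupled so that she again uses $A$ in at least one copy.

Both copies converge in law to $\pi^\varepsilon$, so $\pi^\varepsilon(a_\omega=A)\ge1/2$ for every $\omega$. Only the all-$A$ profile can therefore be selected. If some $p_i<1/2$, Corollary 1 applies. If $p_1=p_2=1/2$, the same bound holds for $B$, and no profile is selected.

(2) Proposition 1 and Theorem 1 show that (a) implies (d), with the stated properties of the matching. Taking $K\ge\max\{1,\Delta\}$ shows that (d) implies (b) and (c).

Suppose that uniform mistakes or logit select $a$, and that some player has a best reply other than her action in $a$. She adopts it with probability bounded away from zero. Another profile then has stationary probability at least a constant times $\pi^\varepsilon(a)$, a contradiction. So every action in $a$ is a unique best reply, and $\mu_a$ is a strict correlated equilibrium. Thus each of (b) and (c) implies (a). ∎

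### Proof of Proposition 2

Let $\tilde\Pi$ be the common payoff, less $\kappa$ for each member of the pair who plays $B$. Choose $\kappa>0$ so that $(B,B)$ remains the unique maximizer, and put $R=1+\kappa/\Delta$.

Write $\underline\mu=\min_\omega\mu(\omega)$ and $r_\omega=\mu(\omega)/\underline\mu\in[1,R]$. The advantage $d_\omega(a)=U_\omega(B,a)-U_\omega(A,a)$ is nondecreasing in the set of $B$-players, and
$$r_\omega(d_\omega-\kappa)\le d_\omega+(R-1)\Delta-\kappa=d_\omega .$$

Under logit the log-odds of $B$ are $\sigma d_\omega$. Compare this with the chain whose log-odds are $\sigma r_\omega(d_\omega-\kappa)$. From a common start, the two can be coupled so that every $B$-player in the comparison chain also plays $B$ in the logit chain.

By detailed balance, as in Theorem 2 of Ianni (1998), the comparison chain has stationary probabilities proportional to $\exp(\sigma E_{\mu_a}[\tilde\Pi]/\underline\mu)$. These concentrate on the all-$B$ profile as $\sigma\to\infty$. By the coupling, so does $\pi^\varepsilon$. ∎
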